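\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{defi}{Definition}
\numberwithin{equation}{section}
\def\i{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tod}{\overset{\mathcal D}{\longrightarrow}}

\title{The epoch periodogram statistic with a growing number of frequencies: a sharp threshold under finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long memory can be separated from nonstationarity by comparing the periodogram of a sample with the average of the periodograms of $m$ epochs of length $\ell$. Ould Haye and Philippe obtained a weighted $\chi^2$ limit for such a statistic, for a memory parameter $d\in(-1/2,3/2)$, a fixed number $s$ of frequencies and innovations with four moments. We show that two moments are enough, and we find the asymptotic distribution for every $s=o(\ell)$ when the transfer function is regular. After removal of a deterministic bias, the weighted $\chi^2$ approximation is valid if and only if $s=o(m^2)$ when $d\le3/4$, and if and only if $s^{2-2d}=o(m)$ when $3/4<d<1$. It is always valid when $d\ge1$. We deduce a stationarity test that needs no estimate of $d$ and detects alternatives at a polynomially small distance from $d=1/2$.
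\end{abstract}
\textbf{Keywords:} Long memory, nonstationarity, averaged periodogram, self-normalization, quadratic forms.

\section{Introduction}
A time series with memory parameter $d$ is usually described through a spectral density, or pseudo spectral density,
\begin{equation}\label{spec}
f(\lambda)=|\lambda|^{-2d}f^*(\lambda).
\end{equation}
It is stationary for $d<1/2$, and only its increments are stationary for $1/2\le d<3/2$. The V/S test of \cite{GLP} separates the two cases in the time domain. The frequency-domain statistic studied here was introduced by \cite{Gromykov} for $d=0$ and extended to general $d$ by \cite{OHP25,OHP26b}. Cut $X_1,\ldots,X_n$ into $m$ epochs of length $\ell=n/m$, put $\lambda_j=2\pi j/n$ and $\lambda_j'=2\pi j/\ell$, and let
\begin{equation}\label{stat}
Q_{n,m}(s,d)=m^{-2d}\sum_{j=1}^s\frac{I_n(\lambda_j)}{\frac1m\sum_{h=1}^mI_{n,h}(\lambda'_j)},
\end{equation}
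where
\[
I_n(\lambda)=\frac1{2\pi n}\Big|\sum_{t=1}^nX_te^{\i t\lambda}\Big|^2,\qquad
I_{n,h}(\lambda)=\frac1{2\pi\ell}\Big|\sum_{t=(h-1)\ell+1}^{h\ell}X_te^{\i t\lambda}\Big|^2 .
\]
Theorem 1 of \cite{OHP26b} states that, for $-1/2<d<3/2$, this statistic converges in distribution to a weighted sum $Q(s,d)$ of $2s$ independent $\chi^2(1)$ variables. It assumes that $s$ is fixed and that the process is linear, with a finite fourth moment. The simulations of that paper show that power improves with $s$, and its authors recommend a larger $s$ for larger samples. One would therefore like to know how fast $s$ may grow.

We answer this question with a necessary and sufficient condition, and we assume only that the innovations have a finite variance. The condition comes from an expansion of $Q_{n,m}(s,d)$ that holds for all $s\to\infty$ with $s=o(\ell)$, with no relation imposed between $s$ and $m$. The random denominators shift the statistic by $s/m$, and the approximation by $Q(s,d)$ fails exactly when this shift reaches the order of the fluctuations. For fixed $s$ we also weaken the assumptions on the filter.

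For a growing number of frequencies, the closest results we know concern other statistics. \cite{GK} prove central limit theorems for sums of periodogram ordinates of a stationary linear process, with deterministic weights and four moments. \cite{Reisen} study periodograms averaged over epochs in the stationary case, and assume Gaussianity for nonlinear functionals. Changes of regime at $d=3/4$ and $d=1$ are known for the local Whittle estimator \citep{Velasco,PS}. We borrow from \cite{PS} the idea of isolating the contribution of $X_n-X_0$ to the Fourier transform. That two moments suffice for quadratic forms with zero diagonal is also known; see \cite{BGK}.

Two difficulties are specific to \eqref{stat}. First, $s$ denominators must be kept away from zero, although $m$ may grow arbitrarily slowly and the innovations may be discrete. Second, the periodogram ordinates may have infinite variance, so we have to use a cancellation between numerators and denominators.

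Throughout, limits are taken along an arbitrary sequence of triples $(m,\ell,s)$ with $m,\ell\to\infty$ and $n=m\ell$. Section \ref{sec:main} states the limit theorems and the resulting test. Section \ref{sec:perf} discusses the tuning parameters and compares the test with existing ones. The proofs are in Section \ref{sec:proofs}.

\section{Main results}\label{sec:main}
Let $(\epsilon_t)_{t\in\mathbb Z}$ be i.i.d.\ with $\E\epsilon_0=0$ and $\E\epsilon_0^2=1$. Nothing else is assumed about their law. We consider processes such that
\begin{equation}\label{model}
X_t-X_{t-1}=\sum_{k\in\mathbb Z}\theta_k\epsilon_{t-k},\qquad\theta_k\in\mathbb R,\quad \sum_k\theta_k^2<\infty .
\end{equation}
Put $\psi(\lambda)=(1-e^{\i\lambda})^{-1}\sum_k\theta_ke^{\i k\lambda}$ and $f=|\psi|^2/(2\pi)$. If $X$ is itself a stationary moving average, these are its transfer function and its spectral density.

\begin{defi}
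Let $-1/2<d<3/2$, and define $f^*$ by \eqref{spec}.\\
$\bullet$ The process \eqref{model} has \emph{memory $d$} if, for some $c>0$,
\begin{equation}\label{weak}
\int_0^\lambda u^2f(u)\,du\sim c\lambda^{3-2d}\qquad\text{as }\lambda\downarrow0 .
\end{equation}
$\bullet$ It is \emph{regular} if, in addition, $f^*$ is bounded on $[-\pi,\pi]$ and has a positive limit at $0$, and $\psi$ is differentiable on some interval $(0,\lambda_0)$ with $|d\psi/d\lambda|\le C\lambda^{-d-1}$.
\end{defi}
The condition on the derivative is that of \cite{Robinson}. ARFIMA processes are regular.

\begin{remark}\label{rem:class}
Condition \eqref{weak} holds for the $I(d)$ processes of \cite{OHP26a,OHP26b}. In those papers either $X_t$ (with $d'=d$) or $X_t-X_{t-1}$ (with $d'=d-1$) equals $\sum_{k\ge0}a_k\epsilon_{t-k}$, where $-1/2\le d'<1/2$. It is enough to check that the spectral density $g$ of this moving average satisfies $\int_0^\lambda g\sim c\lambda^{1-2d'}$.

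If $d'>0$, then $a_k\sim ck^{d'-1}$. The covariance at lag $h$ is equivalent to $Ch^{2d'-1}$, and this implies $\int_0^\lambda g\sim c\lambda^{1-2d'}$ \citep[Proposition 1]{DM}. If $d'=0$, then $\sum|a_k|<\infty$ and $\sum a_k\ne0$, so $g$ is continuous and $g(0)>0$. If $d'<0$, then $\sum a_k=0$ and $a_k=ck^{d'-1}(1+O(k^{-1}))$. The $a_k$ differ from the coefficients of $c\Gamma(d')(1-z)^{-d'}$ by a sequence of order $k^{d'-2}$ with sum zero. Hence $\sum a_ke^{\i k\lambda}=c\Gamma(d')(1-e^{\i\lambda})^{-d'}+O(|\lambda|)$, which gives the claim.
\end{remark}

Let $(\zeta_j)_{j\in\mathbb Z\setminus\{0\}}$ be centred, jointly Gaussian complex variables with $\zeta_{-j}=\overline{\zeta_j}$ and
\[
\E\zeta_j\overline{\zeta_k}=\Lambda_{jk}:=\int_{\mathbb R}\frac{\sin^2(\pi x)}{\pi^2(x-j)(x-k)}\,|x|^{-2d}dx,
\qquad\text{and let}\qquad Q(s,d)=\sum_{j=1}^s\frac{|\zeta_j|^2}{\Lambda_{jj}} .
\]
Integrals of this type appear in \cite{HR}. We show in Section \ref{sec:fixed} that $\Lambda$ is, up to a constant factor, the limiting covariance of the discrete Fourier transforms. So $Q(s,d)$ is the weighted $\chi^2$ variable of \cite{OHP26b}. Define
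\[
\kappa=\begin{cases}1/2,&-1/2<d\le3/4,\\ 2d-1,&3/4<d<1,\\ 1,&1\le d<3/2,\end{cases}
\qquad\qquad
B_n=\sum_{j=1}^s\Big(\frac{f^*(\lambda_j)}{f^*(\lambda'_j)}-1\Big).
\]
If a denominator of \eqref{stat} vanishes, we give the statistic an arbitrary value. The probability of this event tends to zero in all the results below.

\begin{thm}\label{Th1}
Let $X$ have memory $d\in(-1/2,3/2)$.
\begin{itemize}
\item[(i)] If $s$ is fixed, then $Q_{n,m}(s,d)\tod Q(s,d)$.
\item[(ii)] If $X$ is regular and $1\le s=o(\ell)$, then
\begin{equation}\label{kolm}
\sup_{x\in\mathbb R}\big|\PP(Q_{n,m}(s,d)-B_n\le x)-\PP(Q(s,d)\le x)\big|\to0
\end{equation}
if and only if $s^{1-\kappa}/m\to0$. If $s^{1-\kappa}/m\to\infty$, the supremum tends to $1$.
\end{itemize}
\end{thm}

By Remark \ref{rem:class}, part (i) contains Theorem 1 of \cite{OHP26b}. Part (ii) is a consequence of the next theorem, which also describes the statistic at and beyond the threshold. For $1/2<d<3/2$ let
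\[
V(d)=\frac1{\pi^2}\int_{\mathbb R}\frac{\sin^2(\pi x)}{|x|^{2d}}\,dx=\frac{(2\pi)^{2d-2}}{\Gamma(2d)\,|\cos\pi d|} .
\]

\begin{thm}\label{Th2}
Let $X$ be regular with memory $d\in(-1/2,3/2)$. If $s\to\infty$ and $s=o(\ell)$, then
\begin{equation}\label{expansion}
Q_{n,m}(s,d)=s+B_n+\frac sm\,(1+o_P(1))+s^\kappa\,\Xi_n,\qquad \Xi_n\tod\Xi(d),
\end{equation}
where, with $Z$ and $W$ independent standard normal variables,
\[
\Xi(d)=\begin{cases}
Z,&-1/2<d<3/4,\\[2pt]
Z+\frac4\pi(W^2-1),&d=3/4,\\[2pt]
\frac{V(d)}{2d-1}(W^2-1),&3/4<d<1,\\[2pt]
\frac12(W^2-1),&d=1,\\[2pt]
W^2-1,&1<d<3/2 .
\end{cases}
\]
\end{thm}

We now test stationarity against $d>1/2$. Let $\Phi$ be the standard normal distribution function, let $z_\alpha=\Phi^{-1}(1-\alpha)$, and take as critical region
\[
\mathcal R_n=\big\{Q_{n,m}(s,1/2)>s+s/m+z_\alpha\sqrt s\,\big\}.
\]
Fix the law of the innovations and a real filter whose transfer function $\phi$ is twice continuously differentiable, with $\phi(0)\neq0$. Write $\PP_d$ for the law of the process with $\psi(\lambda)=(1-e^{\i\lambda})^{-d}\phi(\lambda)$.

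\begin{prop}\label{prop:test}
Assume that $s\to\infty$, $s=O(m^2)$ and $s=o(\ell^{4/5})$.
\begin{itemize}
\item[(a)] For every $d_0\in(-1/2,1/2)$, $\ \sup_{d_0\le d\le1/2}\PP_d(\mathcal R_n)\to\alpha$.
\item[(b)] For every $d\in(1/2,3/2)$, $\ \PP_d(\mathcal R_n)\to1$.
\item[(c)] If $d_n\to1/2$ and $(d_n-1/2)\sqrt s\,\log m\to\tau\in[0,\infty]$, then $\PP_{d_n}(\mathcal R_n)\to\Phi(2\tau-z_\alpha)$.
\end{itemize}
\end{prop}

\section{Asymptotic performance}\label{sec:perf}
\subsection{Choice of $m$ and $s$}
Suppose that $f^*(\lambda)=c_0+c_1|\lambda|^\beta+o(|\lambda|^\beta)$ with $\beta>0$ and $c_1\ne0$. Under the assumptions of Theorem \ref{Th2}, summation over $j$ gives
\[
B_n\sim-\frac{c_1(2\pi)^\beta}{c_0(1+\beta)}\,\frac{s^{1+\beta}}{\ell^\beta}.
\]
Thus $B_n$ is negligible in \eqref{expansion}, relative to $s^\kappa$, exactly when $s^{1+\beta-\kappa}=o(\ell^\beta)$. For $\beta=2$ and $d\le3/4$, the two shifts $s/m$ and $B_n$ are both negligible if and only if
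\[
s=o\big(\min(m^2,\ell^{4/5})\big).
\]
The choice $m\asymp n^{1/2}$ recommended by \cite{OHP26b} allows $s=o(n^{2/5})$. The widest range, $s=o(n^{4/7})$, is obtained with $m\asymp n^{2/7}$. These are asymptotic statements, and we report no simulations.

\subsection{Comparison with existing tests}
The power of $Q_{n,m}(s,1/2)=m^{2d-1}Q_{n,m}(s,d)$ comes from the factor $m^{2d-1}$. With $s$ fixed, this factor has an effect only if $d-1/2$ is at least of order $1/\log m$. With $m\asymp n^{2/7}$ and $s\asymp n^{4/7}/\log n$, Proposition \ref{prop:test} shows that $d=1/2+n^{-2/7}$ is detected with probability tending to one. The level is controlled uniformly up to $d=1/2$. In contrast with the V/S test and the test of \cite{OHP26b}, no estimator of $d$ is needed.

We do not claim that this rate is optimal. Tests based on the local Whittle estimator approach the rate $n^{-2/5}$, under stronger moment conditions \citep{Robinson,Velasco}.

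\section{Proofs}\label{sec:proofs}
Positive constants $c,C$ may change from line to line. They do not depend on $m,\ell,s,j$, and inequalities are meant for $n$ large.

\subsection{Notation and a preliminary lemma}
For $a\in\ell^2(\mathbb Z)$, with norm $\|a\|$, write $a\cdot\epsilon=\sum_ta(t)\epsilon_t$. For a real symmetric matrix $L$ write $L[\epsilon]=\sum_{t,u}L(t,u)\epsilon_t\epsilon_u$. Its operator and Hilbert--Schmidt norms are $\|L\|_\op$ and $\|L\|_\HS$.

Let $N\in\{n,\ell\}$ be a block length and $\nu=n/N\in\{1,m\}$ the number of blocks. Put $a^{(h)}=a(\cdot-(h-1)N)$, and let $\A(a)$ be the real nonnegative definite matrix such that
\[
\A(a)[\epsilon]=\frac1\nu\sum_{h=1}^\nu|a^{(h)}\cdot\epsilon|^2 .
\]
Its trace is $\|a\|^2$ and its rank is at most $2\nu$. We always set $\lambda=2\pi x/N$, and we define $\widehat a(x)=N^{-1/2}\sum_ta(t)e^{-\i t\lambda}$ for $|x|\le N/2$ and $\widehat a(x)=0$ otherwise. Then $\|a\|^2=\int|\widehat a|^2$, the transform of $a^{(h)}$ is $e^{-2\pi\i(h-1)x}\widehat a(x)$, and for every $A>0$
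\begin{equation}\label{sup}
\|a\|_\infty\le N^{-1/2}\int|\widehat a|\le\Big(\frac{2A}N\Big)^{1/2}\|a\|+\Big(\int_{|x|>A}|\widehat a|^2\Big)^{1/2}.
\end{equation}
For $1\le|j|\le s$ let $\omega_j=2\pi j/N$ and $e_j(t)=N^{-1/2}e^{\i t\omega_j}\one\{1\le t\le N\}$. Since $\sum_te_j(t)=0$, the sum $\sum_te_j(t)X_t$ is a combination of increments of $X$. By \eqref{model},
\begin{equation}\label{dft}
\sum_te_j(t)X_t=y_j\cdot\epsilon,\qquad \widehat y_j(x)=\psi(\lambda)\widehat e_j(x),\qquad
\widehat e_j(x)=\frac{1-e^{-2\pi\i x}}{N(e^{\i(\lambda-\omega_j)}-1)}\quad(|x|\le N/2).
\end{equation}

\begin{lem}\label{lem:basic}
Let $L_n$ be real symmetric matrices with $\|L_n\|_\op\to0$.
\begin{itemize}
\item[(a)] If the $L_n$ are nonnegative definite with bounded trace, then $\E|L_n[\epsilon]-\tr L_n|\to0$.
\item[(b)] Suppose that $L_n$ has zero diagonal and $2\|L_n\|_\HS^2\to v_2$. Let $a_n$ be real, with $\|a_n\|^2\to v_1$ and $\|a_n\|_\infty\to0$. Then $a_n\cdot\epsilon+L_n[\epsilon]\tod\mathcal N(0,v_1+v_2)$.
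\end{itemize}
\end{lem}
\begin{proof}
(a) The off-diagonal part has variance at most $2\|L_n\|_\op\tr L_n$. Splitting $\epsilon_t^2$ at a level $M$ bounds the $L^1$ norm of the centred diagonal part by $M(\|L_n\|_\op\tr L_n)^{1/2}+2\tr L_n\,\E\epsilon_0^2\one\{\epsilon_0^2>M\}$. Let $n\to\infty$ and then $M\to\infty$.

(b) Assume $v_1+v_2>0$, the other case being trivial. We may keep finitely many indices for each $n$, and replace the $\epsilon_t$ by standardized bounded truncations. This changes the form by an arbitrarily small amount in $L^2$, uniformly in $n$. We use Theorem 2.1 of \cite{MOO}. It concerns multilinear polynomials of bounded degree and unit variance in independent standardized variables with bounded third moments. It states that replacing the variables by Gaussian ones changes the distribution function uniformly by $o(1)$, provided the largest influence tends to zero. Here the influence of $t$ is $a_n(t)^2+4\sum_uL_n(t,u)^2\le\|a_n\|_\infty^2+4\|L_n\|_\op^2\to0$.

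In the Gaussian case, diagonalizing $L_n$ gives $\sum_i(\alpha_iZ_i+\beta_i(Z_i^2-1))$, with $Z_i$ independent standard normal and $\max|\beta_i|\to0$. The logarithm of its characteristic function at $u$ is
\[
-\sum_i\Big(\frac{u^2\alpha_i^2}{2(1-2\i u\beta_i)}+\i u\beta_i+\frac12\log(1-2\i u\beta_i)\Big)\to-\frac{u^2(v_1+v_2)}2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{Th1}(i)}\label{sec:fixed}
Consider the symmetric measure $\Pi_N(dx)=N^{-2d}x^2|\psi(\lambda)|^2\one\{|x|\le N/2\}dx$. By \eqref{weak}, for all $x>0$ we have $\Pi_N[0,x]\to cx^{3-2d}$ and $\Pi_N[0,x]\le Cx^{3-2d}$. In particular $\int_{|x|>A}x^{-4}d\Pi_N\le CA^{-1-2d}$. Moreover $\widehat e_j(x)/x$ converges locally uniformly to the continuous function $(1-e^{-2\pi\i x})/(2\pi\i x(x-j))$, and is bounded by $Cx^{-2}$ for $|x|\ge2s$. Hence, for a constant $c'>0$,
\[
N^{-2d}\,\E(y_j\cdot\epsilon)\overline{(y_k\cdot\epsilon)}=\int x^{-2}\,\widehat e_j\overline{\widehat e_k}\,d\Pi_N\to c'\Lambda_{jk},\qquad1\le|j|,|k|\le s .
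\]
Let $u_j=y_j/\|y_j\|$. For the same reasons, the probability measure $p_N=|\widehat u_j|^2dx$ converges weakly to a probability measure $p$ with a density. By \eqref{sup}, $\|u_j\|_\infty\to0$. Take $N=n$. Lemma \ref{lem:basic}(b) and the Cram\'er--Wold device give
\[
\big(2\pi n^{-2d}I_n(\lambda_j)\big)_{j\le s}\tod\big(c'|\zeta_j|^2\big)_{j\le s}.
\]

Now take $N=\ell$. As in Wiener's lemma on Fourier coefficients of measures, write
\[
\|\A(u_j)\|_\HS^2\le\frac1{m^2}\sum_{h,h'}|\langle u_j^{(h)},u_j^{(h')}\rangle|^2=\iint\Big|\frac1m\sum_{h=1}^me^{2\pi\i h(x-y)}\Big|^2p_\ell(dx)p_\ell(dy).
\]
The integrand is at most $1$, and tends to zero uniformly outside the closed set $\{\operatorname{dist}(x-y,\mathbb Z)\le\varepsilon\}$. The $p\otimes p$ measure of this set tends to zero with $\varepsilon$. By the portmanteau theorem, $\|\A(u_j)\|_\HS\to0$. Lemma \ref{lem:basic}(a) then shows that $2\pi\ell^{-2d}m^{-1}\sum_hI_{n,h}(\lambda_j')\to c'\Lambda_{jj}$ in probability. Slutsky's lemma ends the proof.\qed

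\subsection{Bounds for the Fourier transforms and the denominators}
From now on $X$ is regular, $s=o(\ell)$ and $1\le j\le s$. Put
\[
w_j=y_j/\psi(\omega_j),\qquad r_j=w_j-e_j,\qquad T_j=\A(w_j)[\epsilon],\qquad\rho_j^2=j^{-2}\sum_{k=1}^j(j/k)^{2d}.
\]
The quantity $\rho_j^2$ is nondecreasing in $d$. It is of order $1/j$ for $d<1/2$, of order $\log(2j)/j$ for $d=1/2$, and of order $j^{2d-2}$ for $d>1/2$.

Statements involving $N$ or $\nu$ hold for both block lengths. When we need to distinguish them, \emph{unprimed symbols refer to $N=n$ and primed symbols to $N=\ell$}. With this convention
\begin{equation}\label{ratio}
Q_{n,m}(s,d)=\sum_{j=1}^s\mu_j\frac{T_j}{T_j'},\qquad\mu_j=\frac{f^*(\lambda_j)}{f^*(\lambda_j')},\qquad\max_{j\le s}|\mu_j-1|\to0,\qquad\sum_{j=1}^s\mu_j=s+B_n .
\end{equation}

\begin{lem}\label{lem:r}
The following hold for $N\in\{n,\ell\}$, uniformly in $j\le s$.
\begin{itemize}
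\item[(a)] $\|r_j\|\le C\rho_j$, and $\|\sum_{h\le\nu}z_hr_j^{(h)}\|^2\le C\rho_j^2\,\nu^{2(d-1)_+}\sum_h|z_h|^2$ for all $z\in\mathbb C^\nu$. Hence $\|\A(r_j)\|_\op\le C\rho_j^2\nu^{2(d-1)_+-1}$.
\item[(b)] $\|r_{j+1}-r_j\|\le C(1+\rho_j)/j$ for $j<s$.
\item[(c)] $\|w_j\|\ge c(1+j^{d-1})$, and $\|r_j\|_\infty+\|w_j\|_\infty\le CN^{-2\gamma}(1+j^{d-1})$ for some $\gamma>0$.
\item[(d)] If $d>1/2$, then $r_j=q_jv+\widetilde r_j$, where $v$ is a real unit vector not depending on $j$, $q_j\in\mathbb C$, and
\[
\|v\|_\infty\to0,\qquad|q_j|^2=V(d)j^{2d-2}(1+o(1)),\qquad\|\widetilde r_j\|^2\le C/j .
\]
\end{itemize}
\end{lem}
\begin{proof}
By \eqref{dft}, $\widehat r_j(x)=N^{-1}(1-e^{-2\pi\i x})H(\lambda,\omega_j)$, where
\[
H(\lambda,\omega)=\frac{\psi(\lambda)/\psi(\omega)-1}{e^{\i(\lambda-\omega)}-1}.
\]
For $|\lambda|\le\pi$ and small $\omega>0$ we claim that
\begin{equation}\label{H}
|H|\le C\,\frac{1+(\omega/|\lambda|)^d}{\omega+|\lambda|},\qquad|\partial_\omega H|\le\frac C\omega\Big(|H|+\frac1{|\lambda-\omega|}\Big).
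\end{equation}
If $|\lambda-\omega|\le\omega/2$, the mean value inequality gives $|H|\le C/\omega$. Otherwise $|\lambda-\omega|\ge(\omega+|\lambda|)/5$, and we use $|\psi(\lambda)/\psi(\omega)|\le C(\omega/|\lambda|)^d$. This proves the first bound. The second follows, with the same two cases, from
\[
\partial_\omega H=-\frac{\partial_\omega\psi(\omega)}{\psi(\omega)}\Big(H+\frac1{e^{\i(\lambda-\omega)}-1}\Big)+\frac{\i e^{\i(\lambda-\omega)}H}{e^{\i(\lambda-\omega)}-1}.
\]
In particular
\[
|\widehat r_j(x)|\le Cg_j(x),\qquad g_j(x)=|\sin\pi x|\,\frac{1+(j/|x|)^d}{j+|x|}.
\]

(a) For $|x|\le1/2$,
\[
\sum_{k\in\mathbb Z}g_j(x+k)^2\le C\Big(\frac1j+j^{2d-2}|x|^{2-2d}+\sum_{k\ge1}\frac{(j/k)^{2d}}{(j+k)^2}\Big)\le C\rho_j^2(1+|x|^{2-2d}).
\]
We used $\rho_j^2\ge\max(c/j,j^{2d-2})$ and the fact that the terms with $k>j$ sum to $O(1/j)$. Integration gives $\|r_j\|\le C\rho_j$. With $z(x)=\sum_hz_he^{-2\pi\i hx}$ we also get
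\[
\Big\|\sum_hz_hr_j^{(h)}\Big\|^2\le C\rho_j^2\int_{-1/2}^{1/2}|z(x)|^2(1+|x|^{2-2d})\,dx .
\]
Parseval's identity concludes if $d\le1$. If $d>1$, use it on $|x|>1/\nu$, and use $|z(x)|^2\le\nu\sum|z_h|^2$ on $|x|\le1/\nu$.

(b) For $|x-j|\ge2$, \eqref{H} gives $|\widehat r_{j+1}(x)-\widehat r_j(x)|\le Cj^{-1}(g_j(x)+|x-j|^{-1})$. The integral of $g_j^2+g_{j+1}^2$ over $|x-j|<2$ is $O(j^{-2})$.

(c) By \eqref{dft}, $|\widehat w_j|\ge c$ on $[j+\frac14,j+\frac12]$ and $|\widehat w_j|\ge cj^{d-1}$ on $[\frac14,\frac12]$. This gives the lower bound. For $1\le|x|\le N/2$, the ratio $(j/|x|)^d$ is at most $N^{-d}$ if $d<0$, and at most $j^{(d-1)_+}(j+|x|)/|x|$ if $d\ge0$. Therefore
\[
\int_{|x|\le N/2}g_j\le CN^{(-d)_+}(1+j^{d-1})\log N .
\]
Apply the first inequality of \eqref{sup}, with $0<2\gamma<1/2-(-d)_+$, and note that $\|e_j\|_\infty=N^{-1/2}$.

(d) Let $v$ be the normalized coefficient sequence of $X_0-X_N$. Its transform is proportional to $\psi(\lambda)(1-e^{-2\pi\i x})$, so we can define $q_j$ by
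\[
q_j\widehat v(x)=\frac{\psi(\lambda)(1-e^{-2\pi\i x})}{N\psi(\omega_j)(e^{-\i\omega_j}-1)} .
\]
By dominated convergence, uniformly in $j\le s$,
\[
|q_j|^2=\frac{j^{2d}}{N^2\sin^2(\pi j/N)f^*(\omega_j)}\int_{|x|\le N/2}f^*(\lambda)\frac{\sin^2\pi x}{|x|^{2d}}\,dx\sim V(d)j^{2d-2}.
\]
It follows that $|\widehat v(x)|\le C|x|^{-d}$, and $\|v\|_\infty\to0$ by \eqref{sup}. Finally, $|\widehat r_j-q_j\widehat v|$ is at most $C(j^{-1}+j^{d-2}|x|^{1-d})$ for $|x|\le j/2$, and at most $C(|x|^{-1}+j^{d-1}|x|^{-d})$ for $|x|>j/2$. The squares of these bounds integrate to $O(1/j)$.
\end{proof}

We control the denominators through characteristic functions, in the spirit of \cite{Esseen}.

\begin{lem}\label{lem:den}
Let $G_j=T_j'/\|w_j'\|^2$. With probability tending to one, all the $G_j$ are positive. Moreover:
\begin{itemize}
\item[(a)] $s^{-1}\sum_{j\le s}(G_j^{-1}-1)^2=o_P(1)$;
\item[(b)] if $d<1$, then $\sum_{j\le s}G_j^{-2}\one\{G_j\le1/8\}=o_P(s/m^2+1/s)$.
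\end{itemize}
\end{lem}
\begin{proof}
We have $G_j=L[\epsilon]$ with $L=\A(w_j')/\|w'_j\|^2$. By Lemma \ref{lem:r}(a) and (c),
\[
\tr L=1,\qquad\|L\|_\op\le\varepsilon_m:=Cm^{2(d-1)_+-1}\to0,\qquad L(t,t)\le C\ell^{-4\gamma}.
\]
The characteristic function $\varphi$ of $\epsilon_0$ satisfies $|\varphi(u)|\le e^{-u^2/4}$ on some interval $[-u_0,u_0]$. Let $0<a\le\ell^\gamma$, and let $(\xi_t)$ be centred Gaussian with covariance $2aL$, independent of $\epsilon$. Computing $\E e^{\i\xi\cdot\epsilon}$ in two ways gives
\[
\E e^{-aG_j}=\E\prod_t\varphi(\xi_t)\le\E e^{-\|\xi\|^2/4}+\sum_t\PP(|\xi_t|>u_0)
\le\det(I+aL)^{-1/2}+2\sum_te^{-u_0^2/(4aL(t,t))}.
\]
By concavity, $\log(1+ax)\ge(x/\varepsilon_m)\log(1+a\varepsilon_m)$ on $[0,\varepsilon_m]$. Since $e^{-2y}\le e^{-y}/y$, the last sum is at most $Ca\exp(-c\ell^{3\gamma})$. Hence
\begin{equation}\label{laplace}
\E e^{-aG_j}\le(1+a\varepsilon_m)^{-1/(2\varepsilon_m)}+C\exp(-\ell^\gamma),\qquad0<a\le\ell^\gamma .
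\end{equation}
Fix $k>\max(4,1/\gamma)$. As soon as $\varepsilon_m\le1/(2k)$, the first term is at most $(1+a/(2k))^{-k}$. Thus $\PP(G_j\le x)\le e\,\E e^{-G_j/x}\le Cx^k$ for all $x\ge\ell^{-\gamma}$. Since $s\le\ell$, the event $\mathcal G=\{\min_jG_j>\ell^{-\gamma}\}$ has probability tending to one. Also $\E G_j^{-4}\one_{\mathcal G}\le C$. By Lemma \ref{lem:basic}(a), $\max_j\E|G_j-1|\to0$. Therefore $\max_j\E(G_j^{-1}-1)^2\one_{\mathcal G}\to0$, which proves (a).

If $d<1$, then $\varepsilon_m=C/m$. Take $a=\min(1/\varepsilon_m,\ell^\gamma)$ in \eqref{laplace}. Since $\log(1+y)\ge y/2$ on $[0,1]$, we get $\PP(G_j\le1/8)\le e^{a/8}(e^{-a/4}+Ce^{-a})\le Ce^{-a/8}$. By the Cauchy--Schwarz inequality, the expectation on $\mathcal G$ of the sum in (b) is at most $Cse^{-a/16}=o(s/m^2+1/s)$.
\end{proof}

We also record some facts about white noise. Let $E_j=\A(e_j)$. Then $E_j(t,u)=n^{-1}\cos((t-u)\omega_j)$ if $t,u\in[1,n]$ lie in the same block of length $N$, and $E_j(t,u)=0$ otherwise. So
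\[
E_j[\epsilon]=S+P_j,\qquad S=\frac1n\sum_{t=1}^n\epsilon_t^2,\qquad P_j=\sum_{t\ne u}E_j(t,u)\epsilon_t\epsilon_u .
\]
The variable $S$ is the same for both block lengths, and $S\to1$ in probability. For $1\le t\le n$ and $j,k\le s$,
\begin{equation}\label{orth}
\sum_uE_j(t,u)E_k(t,u)=\frac{\one\{j=k\}}{2n\nu},\qquad\text{and so}\qquad\E P_jP_k=\frac{\one\{j=k\}}\nu-\frac2n .
\end{equation}
The vectors $e_j^{(h)}$ are orthonormal and $s\le N$. So, for real $z_j$, the matrix of the form $\sum_jz_jP_j$ has operator norm at most $2\max|z_j|/\nu$.

\subsection{Proof of Theorem \ref{Th2} when $d<1$}
Put $\sigma=s^\kappa$. For some $\eta\in(0,1)$,
\begin{equation}\label{rho}
\rho_j\le Cj^{-\eta},\qquad\sum_{j\le s}\rho_j^2=O(\sigma),\qquad\text{and}\qquad\sum_{j\le s}\rho_j^2=o(\sigma)\ \text{ if }d<3/4 .
\end{equation}
Let $K_j=\A(w_j)-E_j$ and $F_j=K_j[\epsilon]$, so that $T_j=S+P_j+F_j$. We expand each ratio in \eqref{ratio} around $S$, which removes the slowly converging quantity $S-1$. This gives the exact identity
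\begin{equation}\label{decomp}
Q_{n,m}(s,d)=s+B_n+S^{-1}D_1-S^{-2}D_2+S^{-2}D_3,
\end{equation}
where
\[
D_1=\sum_j\mu_j(T_j-T_j'),\qquad D_2=\sum_j\mu_j(T_j-S)(T_j'-S),\qquad D_3=\sum_j\mu_j\frac{T_j(T_j'-S)^2}{T_j'} .
\]
It is enough to prove that
\begin{equation}\label{goal}
D_1/\sigma\tod\Xi(d),\qquad D_2=o_P(\sigma+s/m),\qquad D_3=s/m+o_P(\sigma+s/m).
\end{equation}

\medskip\noindent{\bf Step 1: the term $D_1$.}
Fix $N$ and $h$, and write $Z_j=e_j^{(h)}\cdot\epsilon$ and $R_j=r_j^{(h)}\cdot\epsilon$. Let $z_j\in\mathbb C$ with $|z_j|\le2$. On an interval $[a,b]$ containing at most $J$ integers,
\[
\sum_{j=a}^bz_j\overline{Z_j}R_j=R_a\sum_{j=a}^bz_j\overline{Z_j}+\sum_{k=a}^{b-1}(R_{k+1}-R_k)\sum_{j=k+1}^bz_j\overline{Z_j}.
\]
The $Z_j$ are orthonormal. By Lemma \ref{lem:r}(a) and (b), the $L^1$ norm of this sum is at most $C\sqrt J(\rho_a+\sum_{k=a}^b1/k)$. Cut $[1,s]$ into consecutive intervals of length $J=\lceil s^{1-\eta}\rceil$, the last one possibly shorter. By \eqref{rho}, the values $\rho_a$ at their left endpoints have a bounded sum. Hence
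\begin{equation}\label{bartlett}
\E\Big|\sum_{j\le s}z_j\overline{Z_j}R_j\Big|\le Cs^{(1-\eta)/2}\log(2s)=o(\sqrt s).
\end{equation}
Taking expectations inside, with suitable $z_j$ of modulus one, gives $\sum_j|\langle e_j,r_j\rangle|=o(\sqrt s)$. Since $\tr K_j=2\operatorname{Re}\langle e_j,r_j\rangle+\|r_j\|^2$, we obtain, for later use and for both block lengths,
\begin{equation}\label{trace}
\sum_j(\tr K_j)^2\le C\sum_j\big(|\langle e_j,r_j\rangle|+\rho_j^4\big)=o(\sigma).
\end{equation}

Now $F_j$ is the average over $h$ of $2\operatorname{Re}\overline{Z_j}R_j+|R_j|^2$. By \eqref{orth}, $\sum_j\mu_jP_j'$ has variance $O(s/m)$. Together with \eqref{bartlett}, this yields
\[
D_1=\sum_j\mu_jP_j+\sum_j\mu_j|r_j\cdot\epsilon|^2-\sum_j\mu_j\A(r_j')[\epsilon]+o_P(\sqrt s).
\]
By \eqref{orth} and Lemma \ref{lem:basic}(b), $s^{-1/2}\sum_j\mu_jP_j\tod Z$. If $d<3/4$, the other two sums have expectation $o(\sigma)$ by \eqref{rho}, and we are done.

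Let $3/4\le d<1$, and put $W_n=v\cdot\epsilon$ and $V_1=V(d)/(2d-1)$. By Lemma \ref{lem:r}(d), for both block lengths, $\sum_j\mu_j|q_j|^2\sim V_1\sigma$ and $\sum_j\|\widetilde r_j\|^2=O(\log s)$. By Minkowski's inequality, the second sum is $V_1\sigma W_n^2+o_P(\sigma)$, and $\sum_j\mu_j\|r'_j\|^2\sim V_1\sigma$. Lemma \ref{lem:basic}(a), applied to $\A(r_j')/\rho_j^2$, gives $\E|\A(r_j')[\epsilon]-\|r_j'\|^2|=o(\rho_j^2)$ uniformly in $j$. So the third sum is $V_1\sigma+o_P(\sigma)$. By Lemma \ref{lem:basic}(b), $(s^{-1/2}\sum_j\mu_jP_j,W_n)\tod(Z,W)$. Since $V_1=4/\pi$ at $d=3/4$, and $\sqrt s=o(\sigma)$ for $d>3/4$, we get $D_1/\sigma\tod\Xi(d)$.

\medskip\noindent{\bf Step 2: truncation of the innovations.}
For both block lengths, Lemma \ref{lem:r} and \eqref{rho} give
\[
\sum_t\max_{j\le s}|r_j(t)|^2\le\|r_1\|^2+\sum_{j<s}\|r_{j+1}-r_j\|\,(\|r_j\|+\|r_{j+1}\|)\le C .
\]
Define
\[
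p(t)=\frac{e^{1-|t|/n}}n+\max_j|r_j(t)|^2+\frac1m\sum_{h=1}^m\max_j|r_j'(t-(h-1)\ell)|^2 .
\]
Then $\sum_tp(t)\le C$, and $p^*=\sup_tp(t)\to0$ by Lemma \ref{lem:r}(c). Let $\Theta(M)=\E\epsilon_0^2\one\{|\epsilon_0|>M\}$. Choose $\delta=\delta_n\to0$ so slowly that $\delta/\sqrt{p^*}\to\infty$ and $\delta^{-2}\Theta(\delta/\sqrt{p^*})\to0$. Set $M_t=\delta/\sqrt{p(t)}$ and $x_t=\E\epsilon_0\one\{|\epsilon_0|>M_t\}$.

We have $M_t|x_t|\le\Theta(M_t)+2x_t^2\le3\Theta(M_t)\le M_t^2$. So there exist independent variables $\xi_t\in\{0,\pm M_t\}$, independent of $\epsilon$, with $\E\xi_t=x_t$ and $\E\xi_t^2=\Theta(M_t)+2x_t^2$. The variables $\widetilde\epsilon_t=\epsilon_t\one\{|\epsilon_t|\le M_t\}+\xi_t$ are independent, with mean $0$ and variance $1$, and
\[
\PP(\widetilde\epsilon_t\neq\epsilon_t\text{ for some }t)\le4\sum_t\frac{\Theta(M_t)}{M_t^2}\le C\delta^{-2}\Theta(\delta/\sqrt{p^*})\to0 .
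\]
Statements of convergence in probability or in distribution are therefore the same for $\epsilon$ and $\widetilde\epsilon$. In the rest of this subsection we work with $\widetilde\epsilon$ and drop the tilde. Thus
\[
|\epsilon_t|\le2M_t,\qquad\operatorname{Var}(\epsilon_t^2)\le4M_t^2,\qquad\E|\epsilon_t^3-\epsilon_t|\le3M_t,\qquad M_t^2\le\delta^2n\ \text{ for }1\le t\le n .
\]

By Lemma \ref{lem:r}(a), $\|K_j\|_\op\le C\rho_j/\nu$. The rank of $K_j$ is at most $4\nu$. Since $p(t)$ dominates both $E_j(t,t)$ and $\A(r_j)(t,t)$, we have $K_j(t,t)^2\le9p(t)\A(r_j)(t,t)$. Consequently
\begin{equation}\label{K}
\|K_j\|_\op\le\frac{C\rho_j}\nu,\qquad\|K_j\|_\HS^2\le\frac{C\rho_j^2}\nu,\qquad\sum_tM_t^2K_j(t,t)^2\le C\delta^2\rho_j^2 .
\end{equation}
It follows that $\E F_j^2\le(\tr K_j)^2+C\rho_j^2(\nu^{-1}+\delta^2)\le C\rho_j^2$. With \eqref{rho} and \eqref{trace} we obtain
\begin{equation}\label{F}
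\sum_j\E F_j^2=O(\sigma),\qquad\sum_j\E F_j'^2=o(\sigma).
\end{equation}

\medskip\noindent{\bf Step 3: the term $D_2$.}
For real symmetric matrices put $\Omega(E,L)=\sum_{t\ne u}E(t,u)L(t,u)\epsilon_t^2\epsilon_u^2$. We first show that, for either block length and for real symmetric trace class matrices $L_j$,
\begin{equation}\label{prod}
\E\Big|\sum_j\big(P_jL_j[\epsilon]-2\Omega(E_j,L_j)\big)\Big|\le C\Big(\sum_j\Big\{(\tr L_j)^2+\|L_j\|_\HS^2+\sum_tM_t^2L_j(t,t)^2\Big\}\Big)^{1/2}.
\end{equation}
We use the following elementary fact. If $\xi^1_t,\ldots,\xi^k_t$ are centred functions of $\epsilon_t$ with variance at most one, then the sum of $a(t_1,\ldots,t_k)\xi^1_{t_1}\cdots\xi^k_{t_k}$ over distinct indices has second moment at most $k!\sum a^2$. In this bound we may sum over all indices, distinct or not. Write
\[
L_j[\epsilon]=\tr L_j+\sum_tL_j(t,t)(\epsilon_t^2-1)+\sum_{t\ne u}L_j(t,u)\epsilon_t\epsilon_u,
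\]
multiply by $P_j$, and sort the terms by the number of indices that the two factors share.

The terms with two shared indices add up to $2\Omega(E_j,L_j)$. The terms with no shared index form three sums over $2$, $3$ and $4$ distinct indices. By \eqref{orth}, the $E_j$ are orthogonal with $\|E_j\|_\HS\le1$. So, after summation over $j$, the $L^2$ norms of these three sums are bounded by the right side of \eqref{prod}. The terms whose only shared index is $t\in[1,n]$ are
\[
4\epsilon_t^2\sum_{\substack{u\ne u'\\u,u'\ne t}}\Big(\sum_jE_j(t,u)L_j(t,u')\Big)\epsilon_u\epsilon_{u'}
+2(\epsilon_t^3-\epsilon_t)\sum_{u\ne t}\Big(\sum_jE_j(t,u)L_j(t,t)\Big)\epsilon_u .
\]
The two sums are independent of $\epsilon_t$. By \eqref{orth}, the $L^1$ norm of this expression is at most
\[
Cn^{-1/2}\Big(\sum_j\sum_{u'}L_j(t,u')^2+M_t^2\sum_jL_j(t,t)^2\Big)^{1/2}.
\]
Summing over $t\in[1,n]$ with the Cauchy--Schwarz inequality proves \eqref{prod}.

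We have $D_2=\sum_j\mu_j(P_jP_j'+P_jF_j'+P_j'F_j+F_jF_j')$. The last product contributes $o_P(\sigma)$ by \eqref{F}. To the first three we apply \eqref{prod}, with $L_j/\mu_j$ equal respectively to the off-diagonal part of $E_j'$, to $K_j'$ and to $K_j$. By \eqref{orth}, \eqref{trace} and \eqref{K}, the right side of \eqref{prod} is $O(\sqrt{s/m}+\sqrt\sigma)=o(\sigma)$. Three sums of terms $\Omega$ remain.

\emph{First sum.} The large sieve inequality \citep{MV} states that $\sum_{k=1}^\ell|\sum_jz_je^{2\pi\i k\alpha_j}|^2\le(\ell+\Delta^{-1})\sum_j|z_j|^2$ if the $\alpha_j$ are $\Delta$-separated modulo one. We apply it to $\alpha_j=j(1/\ell+1/n)$ and to $\alpha_j=j(1/\ell-1/n)$, with $\Delta=1/(2\ell)$. This gives
\[
\E\Big|\sum_j\mu_j\Omega(E_j,E_j')\Big|\le\frac2n\sum_{k=1}^\ell\Big|\sum_j\mu_j\cos(k\lambda_j)\cos(k\lambda_j')\Big|\le\frac{C\ell\sqrt s}n=o(\sigma).
\]

\emph{Second sum.} By \eqref{K}, $|\E\,\Omega(E_j,K_j')|=|\tr(E_jK_j')-\sum_tE_j(t,t)K_j'(t,t)|\le2\|K'_j\|_\op\le C\rho_j/m$. Expand $\epsilon_t^2\epsilon_u^2$ in the centred variables $\epsilon_t^2-1$ and $\epsilon_u^2-1$. Since $|E_j(t,u)|\le1/n$ and $M_t^2\le\delta^2n$ on $[1,n]$,
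\[
\operatorname{Var}\Omega(E_j,K_j')\le C\sum_{t=1}^n\frac{M_t^2}n\sum_uK_j'(t,u)^2+C\sum_{t,u=1}^n\frac{M_t^2M_u^2}{n^2}K_j'(t,u)^2\le\frac{C\delta^2\rho_j^2}m .
\]
Hence $\sum_j\E|\Omega(E_j,K_j')|\le C\sum_j\rho_j/m+C\delta\sum_j(\rho_j^2+1/m)=o(\sigma+s/m)$.

\emph{Third sum.} We have $|K_j(t,u)|\le|e_j(t)r_j(u)|+|r_j(t)e_j(u)|+|r_j(t)r_j(u)|$. The sum of $|a(t)b(u)|$ over pairs $t,u$ in a common epoch is at most $\ell\|a\|\|b\|$. Hence $\sum_j\E|\Omega(E_j',K_j)|\le C\sum_j\rho_j/m=o(s/m)$.

This proves that $D_2=o_P(\sigma+s/m)$.

\medskip\noindent{\bf Step 4: the term $D_3$.}
We need one moment inequality. If $F\in L^2$ has a Hoeffding decomposition of degree at most $k$ in the $\epsilon_t$, then $(w_j\cdot\epsilon)F$ has degree at most $k+1$, and
\begin{equation}\label{mult}
\E\,T_j|F|^2=\E|(w_j\cdot\epsilon)F|^2\le C_k\E|F|^2 .
\end{equation}
To prove this we may assume that there are finitely many variables and that $F=\sum_{|I|=k}F_I$. Here $F_I$ depends on $(\epsilon_t)_{t\in I}$, and $\E_tF_I=0$ for $t\in I$, where $\E_t$ integrates out $\epsilon_t$. The variables $z_t=w_j(t)\epsilon_t$ satisfy $|z_t|\le4\delta$ and $\sum_t\E|z_t|^2\le C$. We have
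\[
F\sum_tz_t=\sum_{|I|=k+1}\sum_{t\in I}z_tF_{I\setminus t}+\sum_{|I|=k}\sum_{t\in I}\big(z_tF_I-\E_t(z_tF_I)\big)+\sum_{|I|=k-1}\sum_{t\notin I}\E_t(z_tF_{I\cup t}).
\]
This is the Hoeffding decomposition of the product, so the inner sums are mutually orthogonal. By the Cauchy--Schwarz inequality, their second moments are at most
\[
(k+1)\sum_{t\in I}\E|z_t|^2\,\E|F_{I\setminus t}|^2,\qquad Ck^2\,\E|F_I|^2,\qquad C\sum_{t\notin I}\E|F_{I\cup t}|^2,
\]
respectively. Summing over $I$ gives \eqref{mult}. Put $U_j=mP_j'^2$, so that $\E U_j=1-2/\ell$ by \eqref{orth}. One or two applications of \eqref{mult} yield
\begin{equation}\label{moments}
\E T_j^2\le C,\qquad\E T_j^2U_j\le C,\qquad\E T_jF_j'^2\le C\,\E F_j'^2 .
\end{equation}

By Lemma \ref{lem:r}(c), there is $c_*\in(0,1)$ such that $T_j'<c_*$ implies $G_j\le1/8$. Let $\chi_j=1/\max(T_j',c_*)$. By \eqref{moments} and Lemma \ref{lem:den}(b), replacing $1/T_j'$ by $\chi_j$ changes $D_3$ by at most
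\[
C(1+S^2)\Big(\sum_jT_j^2\Big)^{1/2}\Big(\sum_jG_j^{-2}\one\{G_j\le1/8\}\Big)^{1/2}=o_P(s/m+1).
\]
Next, $T_j'-S=P_j'+F_j'$, and $\sum_j\mu_j\chi_jT_jF_j'^2=o_P(\sigma)$ by \eqref{moments} and \eqref{F}. By Minkowski's inequality and \eqref{ratio}, the last claim of \eqref{goal} will follow from
\begin{equation}\label{lln}
\frac1s\sum_{j\le s}Y_j\to1\ \text{ in probability},\qquad Y_j=\chi_jT_jU_j .
\end{equation}

Take any sequences $j\ne k$ in $[1,s]$. By \eqref{orth} and Lemma \ref{lem:basic}(b), the six variables
\[
\sqrt2\operatorname{Re}e_j\cdot\epsilon,\quad\sqrt2\operatorname{Im}e_j\cdot\epsilon,\quad\sqrt2\operatorname{Re}e_k\cdot\epsilon,\quad\sqrt2\operatorname{Im}e_k\cdot\epsilon,\quad\sqrt mP_j',\quad\sqrt mP_k'
\]
converge jointly to independent standard normal variables. In particular $U_j\tod\chi^2(1)$ along every sequence $j$. Since $\E U_j\to1$, the $U_j$ are uniformly integrable. So are the $Y_j$, because $\chi_j\le1/c_*$ and, by \eqref{moments}, for all $A,b>0$,
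\[
\E\,T_jU_j\one\{T_jU_j>A\}\le C/b+b\,\E\,U_j\one\{U_j>A/b\}.
\]
Suppose in addition that $j,k\ge\sqrt s$. Then $F_j$, $F_j'$ and $P_j'$ tend to zero in probability. So $\chi_j\to1$ and $T_j-|e_j\cdot\epsilon|^2\to0$ in probability, and likewise for $k$. Thus $(Y_j,Y_k)$ converges in distribution to two independent copies of a variable $Y$. This $Y$ is the product of a standard exponential variable and an independent $\chi^2(1)$ variable, so $\E Y=1$. As the sequences $j,k$ were arbitrary, $s^{-1}\sum_j\min(Y_j,A)\to\E\min(Y,A)$ in $L^2$ for every $A$. Uniform integrability now gives \eqref{lln}, and \eqref{goal} is proved.\qed

\subsection{Proof of Theorem \ref{Th2} when $d\ge1$}
Here $B_n+s/m=o(s)$, so we have to show that $Q_{n,m}(s,d)/s\tod1+\Xi(d)$. We use the original innovations. Put $b_j=1+V(d)j^{2d-2}$ and $W_n=v\cdot\epsilon$. By Lemma \ref{lem:basic}(b), $W_n\tod W$. By Lemma \ref{lem:r}(d), uniformly in $j$,
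\[
\big|\|w_j'\|^2/b_j-1\big|\le o(1)+C|\langle e_j',v'\rangle|+Cj^{-1/2}.
\]
Bessel's inequality gives $\sum_j|\langle e_j',v'\rangle|^2\le1$, and Lemma \ref{lem:r}(c) gives $\|w_j'\|^2\ge cb_j$. With Lemma \ref{lem:den}(a) we obtain $s^{-1}\sum_j(b_j/T_j'-1)^2=o_P(1)$.

For the numerators, $T_j/b_j\le C(S+|P_j|+W_n^2+|\widetilde r_j\cdot\epsilon|^2)$. Since $\E P_j^2\le1$ and $\sum_j|\widetilde r_j\cdot\epsilon|^2=O_P(\log s)$, we have $s^{-1}\sum_j(T_j/b_j)^2=O_P(1)$. By \eqref{ratio} and the Cauchy--Schwarz inequality,
\[
\frac{Q_{n,m}(s,d)}s=\frac1s\sum_j\frac{T_j}{b_j}+o_P(1)
=\frac1s\sum_j\frac{S+P_j+|q_j|^2W_n^2+2W_n\operatorname{Re}(\overline{q_j}\,e_j\cdot\epsilon)}{b_j}+o_P(1).
\]
The averages of $P_j/b_j$ and of $\overline{q_j}(e_j\cdot\epsilon)/b_j$ have second moments $O(1/s)$. Therefore
\[
\frac{Q_{n,m}(s,d)}s=1+(W_n^2-1)\,\frac1s\sum_j\frac{b_j-1}{b_j}+o_P(1).
\]
The last average equals $1/2$ if $d=1$, because $V(1)=1$. It tends to $1$ if $d>1$.\qed

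\subsection{Proof of Theorem \ref{Th1}(ii)}
We first show that
\begin{equation}\label{limitQ}
(Q(s,d)-s)/s^\kappa\tod\Xi(d)\qquad\text{as }s\to\infty .
\end{equation}
The law of $Q(s,d)$ is continuous. By Theorem \ref{Th1}(i) and P\'olya's theorem, for each $s$ we can choose $m\ge s$ and $\ell\ge s^2$ such that $|B_n|\le1$ and the distribution functions of $Q_{n,m}(s,d)$ and $Q(s,d)$ differ by at most $1/s$. Theorem \ref{Th2}, applied along this auxiliary sequence, gives \eqref{limitQ}.

Return to the given sequence. By passing to subsequences, we may assume that $s^{1-\kappa}/m\to\tau\in[0,\infty]$, and that $s$ is either constant or tends to infinity. If $s$ is constant, then $\tau=0$ and $B_n\to0$, and \eqref{kolm} follows from part (i). If $s\to\infty$, Theorem \ref{Th2} shows that $(Q_{n,m}(s,d)-B_n-s)/s^\kappa$ converges in distribution to $\Xi(d)+\tau$, or in probability to $+\infty$ when $\tau=\infty$. The law of $\Xi(d)$ is continuous. By \eqref{limitQ}, the supremum in \eqref{kolm} therefore tends to $\sup_x\PP(x-\tau<\Xi(d)\le x)$. This limit is zero if and only if $\tau=0$, and it equals one if $\tau=\infty$.\qed

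\subsection{Proof of Proposition \ref{prop:test}}
For $d<3/4$, the proof of Theorem \ref{Th2} uses the filter only through \eqref{ratio}, \eqref{rho} and Lemma \ref{lem:r}(a)--(c). For $\psi=(1-e^{\i\lambda})^{-d}\phi$, the bounds defining regularity are uniform when $d$ ranges over a compact subset of $(-1/2,3/4)$. Hence so are \eqref{ratio} and Lemma \ref{lem:r}(a)--(c). The same is true of \eqref{rho}, because $\rho_j$ is nondecreasing in $d$. Thus \eqref{expansion} holds along any sequence $d_n$ in such a compact set.

Since $|\phi|^2$ is even and twice continuously differentiable, $f^*(\lambda)=f^*(0)+O(\lambda^2)$ uniformly in $d$. So $B_n=O(s^3/\ell^2)=o(\sqrt s)$. Also $s/m=O(\sqrt s)$. Therefore, under $\PP_{d_n}$,
\begin{equation}\label{unif}
\frac{Q_{n,m}(s,d_n)-s-s/m}{\sqrt s}\tod Z,\qquad\text{while}\qquad Q_{n,m}(s,1/2)=m^{2d_n-1}Q_{n,m}(s,d_n).
\end{equation}

(a) If $d_0\le d_n\le1/2$, then $m^{2d_n-1}\le1$, so $\limsup\PP_{d_n}(\mathcal R_n)\le\alpha$. The limit is $\alpha$ for $d_n=1/2$.

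(b) By Theorem \ref{Th2}, $Q_{n,m}(s,d)/s$ converges in distribution to an almost surely positive variable, and $m^{2d-1}\to\infty$.

(c) If $\tau<\infty$, then $m^{2d_n-1}=1+(2\tau+o(1))/\sqrt s$. By \eqref{unif}, $(Q_{n,m}(s,1/2)-s-s/m)/\sqrt s\tod Z+2\tau$. If $\tau=\infty$, then for every $A$ we eventually have $m^{2d_n-1}\ge1+A/\sqrt s$. So $\liminf\PP_{d_n}(\mathcal R_n)\ge\Phi(A-z_\alpha)$, and we let $A\to\infty$.\qed

\end{document}
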